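# Conditional adaptive strategies with arbitrary potentials

Claude

*Autonomous unpublished manuscript*

**Abstract**

Noguchi (2003) proves universal classwise conditional consistency for conditional adaptive strategies under three assumptions, and conjectures that the assumption on the potential can be dropped. We drop it, together with the assumption that categories refine classes, and obtain a finite-time bound. The weights have to change: for the original weights, the assumption on the potential turns out to be necessary. We also determine exactly what the player must observe for the theorem to hold.

## 1 Introduction

We settle the conjecture of Noguchi (2003) on conditional adaptive strategies and strengthen his theorem.

Hart and Mas-Colell (2001) obtain universal consistency for a large class of regret-based strategies. Each is generated by a potential, which need not be convex. Fudenberg and Levine (1999) ask for consistency within the categories of a classification rule. Noguchi (2003) combines the two approaches and evaluates payoffs separately on countably many classes of periods. He assumes that categories eventually refine each class (A1), that each class meets few categories (A2), and that the potential satisfies $\partial P(x)\cdot x\ge P(x)$ (B1). He conjectures that (B1) is superfluous, and reports this for the case in which categories and classes ignore the current action.

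We prove three results. Theorem 1 shows that (A2) alone suffices, for every strategy in the Hart–Mas-Colell class. Theorem 2 characterizes the continuous stationary weights that work in all games: the weighted action must be the gradient of a potential satisfying (B1). As a corollary, the conjecture is false for Noguchi's own weights, even for regret matching, although by Theorem 1 it is true for other weights. Theorem 3 replaces perfect monitoring by a necessary and sufficient condition on signals.

Lehrer (2003), Blum and Mansour (2007) and Luo and Schapire (2015) control regret on many subsequences with specially designed algorithms. Under perfect monitoring their methods already yield *some* consistent strategy without (A1), and we claim neither that fact nor a better rate. The issue in Theorems 1 and 2 is whether an *arbitrary* adaptive strategy can be conditioned. Potential-based analyses, from Cesa-Bianchi and Lugosi (2003) to Kwon (2026), center on convex potentials, for which (B1) is automatic. Hart and Mas-Colell (2001) and Cahn (2004) condition on the current action, but divide regrets by calendar time. The difficulty here arises because each category has its own count.

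Under imperfect monitoring, Perchet (2011), Foster and Rakhlin (2012) and Lehrer and Solan (2016) weight conditional regrets by their frequencies, so that rare experiments are free. The classwise criterion gives no such allowance. The condition in Theorem 3 is essentially the "self-determinability" by which the preprint *Minimum Information for Bounded Regret* (2026) characterizes the success of a greedy rule against i.i.d. outcomes. Theorem 3 concerns all strategies and arbitrary opponents.

Section 2 sets up the model, Section 3 states and proves the results, and Section 4 comments on their limits. The longer arguments are in the Appendix.

## 2 The Model

### 2.1 The game and notation

A player with a finite action set $A$, $|A|\ge2$, repeatedly meets an opponent with a finite action set $Y$. His stage payoff is $u(a,y)$. Let $H$ be the set of finite histories $h_T=(a_1,y_1,\dots,a_T,y_T)$. Behavior strategies are written $\sigma$ for the player and $\rho$ for the opponent. The *regret vector* at time $t$ is
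$$g_t:=(u(b,y_t)-u(a_t,y_t))_{b\in A}.$$
Fix a cube $B=[-R,R]^A$, $R>0$, containing all regret vectors. We write $\|\cdot\|$ for the maximum norm, $x_+$ for the positive part of $x$, $\mathbf 1_a$ for a unit vector, and $\mathbf 1$ for the vector of ones.

### 2.2 Classification rules and classes

A *classification rule* $\mathcal R$ partitions $H\times A$ into *categories*. Let $\gamma(h,a)$ be the category of $(h,a)$. The category $\gamma_t:=\gamma(h_{t-1},a_t)$ is *effective* at time $t$. A *class* is a set $\beta\subset H\times A$, and it is *active* at time $t$ if $(h_{t-1},a_t)\in\beta$. Throughout, $\Omega$ is a countable set of classes, and $(p_\beta)$ is a probability on $\Omega$ with full support.

Among the first $T$ periods, $n_T^\beta$ counts those in which $\beta$ is active, $n_T^\gamma$ those in which $\gamma$ is effective, and $n_T^{\beta\gamma}$ those in which both hold. The average regret vectors over the last two sets of periods are $\bar g_T^\gamma$ and $\bar g_T^{\beta\gamma}$. An empty average is $0$. Let $K_T^\beta$ be the number of categories with $n_T^{\beta\gamma}>0$.

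### 2.3 Conditional adaptive strategies

A map $\Phi:\mathbb R^A\to\Delta(A)$ is a *stationary regret-based action* with *potential* $P\in C^1(\mathbb R^A)$ if, for all $x\notin\mathbb R^A_-$, the gradient $\partial P(x)$ is a positive multiple of $\Phi(x)$ and $\Phi(x)\cdot x>0$. As in Noguchi (2003, Section 3.2), potentials are normalized, without loss of generality, to vanish on $\mathbb R_-^A$ and be positive elsewhere. Thus $\partial P=0$ on $\mathbb R^A_-$.

Given vectors $F^a\in\mathbb R_+^A$, $a\in A$, we say that $\lambda\in\Delta(A)$ *balances* them if
$$\sum_a\lambda[a]F^a[b]=\lambda[b]\,\|F^b\|_1\quad\text{for all }b\in A.\tag{1}$$
Such a $\lambda$ exists: take a stationary distribution of the Markov chain with transition rates $F^a[b]$. Multiplying (1) by $u(b,y)$ and summing over $b$ gives
$$\sum_a\lambda[a]\,F^a\cdot\big(u(\cdot,y)-u(a,y)\mathbf 1\big)=0\quad\text{for all }y\in Y.\tag{2}$$
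A *conditional weighted adaptive strategy* in Noguchi's sense balances, at each history $h$, the vectors $F^a=w(h)[a]\,\Phi(\bar g^{\gamma(h,a)})$ for some weights $w(h)[a]\ge0$.

We use two strategies, $\sigma^\circ$ and $\sigma^*$. The first keeps one record for each category, and the second keeps one for each class and category. That is, with $\gamma=\gamma(h_{t-1},a)$, put
$$x_t^\beta(a):=\bar g_{t-1}^{\gamma}\ \text{ for }\sigma^\circ,\qquad x_t^\beta(a):=\bar g_{t-1}^{\beta\gamma}\ \text{ for }\sigma^*.$$
Let $Q$ be the potential of $\Phi$ constructed in Lemma 1 below. Put $r_t^\beta:=\partial Q(x^\beta_t(a_t))\cdot g_t$ if $\beta$ is active at $t$, and $r_t^\beta:=0$ otherwise. For $j\ge1$ let
$$W_T^{\beta j}:=\prod_{t\le T}(1+2^{-j}r_t^\beta).$$
At time $t$ the strategy balances
$$F_t^a:=\sum_{\beta\ni(h_{t-1},a)}\ \sum_{j\ge1}p_\beta\,4^{-j}\,W_{t-1}^{\beta j}\;\partial Q(x_t^\beta(a)).\tag{3}$$
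Lemma 1 gives $|r_t^\beta|\le1$, so the series converges.

Since $\partial Q=\|\partial Q\|_1\Phi$, the strategy $\sigma^\circ$ is a conditional weighted adaptive strategy in exactly Noguchi's sense. Under $\sigma^*$, each $F_t^a$ is a weighted sum of the actions $\Phi(\bar g^{\beta\gamma}_{t-1})$. The multiplicative weights are borrowed from Blum and Mansour (2007) and Cesa-Bianchi, Mansour and Stoltz (2007), and the mixture over $j$ from Koolen and van Erven (2015).

## 3 Universal classwise conditional consistency

### 3.1 Definitions and main results

**Definition 1** *A strategy has universal classwise conditional consistency for $(\mathcal R,\Omega)$ if, for all $\rho$ and all $\beta\in\Omega$, almost surely on $\{n_T^\beta\to\infty\}$,*
$$\limsup_{T\to\infty}\ \sum_\gamma\frac{n_T^{\beta\gamma}}{n_T^\beta}\max_b\bar g_T^{\beta\gamma}[b]\le0.\tag{4}$$
*For $\Omega=\{H\times A\}$ we speak of universal conditional consistency.*

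Noguchi's theorem gives this property, for a particular choice of weights, under the following assumptions.

**Assumption (A1)** *For each infinite history and each $\beta\in\Omega$ there is $T_0$ such that, for every $\gamma$, the class $\beta$ is active in all or in none of the periods $t\ge T_0$ in which $\gamma$ is effective.*

**Assumption (A2)** *For each infinite history and each $\beta\in\Omega$, $n_T^\beta\to\infty$ implies $K_T^\beta/n_T^\beta\to0$.*

**Assumption (B1)** *$\partial P(x)\cdot x\ge P(x)$ whenever $x\notin\mathbb R^A_-$.*

We bound the quantity $\mathrm{Reg}_T^\beta:=\sum_\gamma n_T^{\beta\gamma}\|(\bar g_T^{\beta\gamma})_+\|$, which is at least $n_T^\beta$ times the sum in (4).

**Theorem 1** *Let $\Phi$ be any stationary regret-based action, with potential $P$.*

*(a) There are constants $C_\varepsilon$, depending only on $\varepsilon$, $P$ and $B$, with the following property. For all $\mathcal R$, $\Omega$, $\rho$ and $\alpha\in(0,1)$, with probability at least $1-\alpha$ under $\sigma^*$,*
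$$\mathrm{Reg}_T^\beta\le\varepsilon\,n_T^\beta+C_\varepsilon\Big(K_T^\beta+\log\frac1{\alpha p_\beta}\Big)\quad\text{for all }\beta\in\Omega,\ T\ge1,\ \varepsilon>0.$$
*Hence $\sigma^*$ has universal classwise conditional consistency under (A2) alone.*

*(b) Under (A1) and (A2), so does $\sigma^\circ$.*

Part (b) is the conjectured statement, with weights (3). These weights depend on the range of payoffs through $Q$. The next theorem explains why $P$ itself cannot be used.

**Definition 2** *A field is a continuous map $F:\mathbb R^A\to\mathbb R_+^A$ that vanishes on $\mathbb R^A_-$ and satisfies $F(x)\cdot x>0$ elsewhere. An $F$-strategy on $\mathcal R$ balances $F^a=F(\bar g^{\gamma(h,a)})$ at every history $h$.*

Thus an $F$-strategy uses the action $F/\|F\|_1$ with the stationary weight $\|F\|_1$. No potential is assumed.

**Theorem 2** *For a field $F$ the following are equivalent.*

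*(i) $F=\partial P$ for a function $P$ that satisfies $P(0)=0$ and (B1).*

*(ii) In every finite game with action set $A$, and for every $\mathcal R$ satisfying (A2) with $\Omega=\{H\times A\}$, every $F$-strategy has universal conditional consistency.*

*If (i) fails, there are a finite game, a rule with finitely many categories, and one opposing strategy against which every $F$-strategy violates (4), for $\beta=H\times A$, with positive probability.*

**Corollary** *If a potential $P$ violates (B1), there are a finite game and a finite rule in which no strategy with the weights that Noguchi (2003) builds from $P$, for $\Omega=\{H\times A\}$, has universal conditional consistency. Moreover, there is a stationary regret-based action all of whose potentials violate (B1).*

Assumptions (A1) and (A2) hold in these counterexamples. Note that (B1) implies $P(sx)\ge sP(x)$ for $s\ge1$, so every bounded potential violates it. One example is $1-\exp(-\|x_+\|_2^2)$, a potential for the regret matching of Hart and Mas-Colell (2000).

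Finally, suppose that the player does not see $y_t$. He sees a signal $s_t$, drawn from a finite set with probabilities $\zeta(s\mid a_t,y_t)$. Histories now include signals, and the opponent observes everything. The player's strategy, the categories and the classes depend on the past only through his own actions and signals. Criterion (4) still refers to true payoffs.

**Assumption (M)** *If $a$ is the unique best reply to $\pi\in\Delta(Y)$, and $\pi'\in\Delta(Y)$ satisfies $\zeta(\cdot\mid a,\pi')=\zeta(\cdot\mid a,\pi)$, then $a$ is a best reply to $\pi'$.*

**Theorem 3** *Suppose that no two of the player's actions have identical payoffs. If (M) holds, then for every $\Phi$ and every $(\mathcal R,\Omega)$ satisfying (A2), a version of $\sigma^*$ based on estimated regrets has universal classwise conditional consistency. If (M) fails, no strategy has this property, even for the rule with one category and $\Omega=\{H\times\{a\}:a\in A\}$.*

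Assumption (M) is much weaker than perfect monitoring. It holds, for instance, if $A=\{1,\dots,|A|\}$, each $u(\cdot,y)$ is concave, and the player learns only the payoff differences between his action and the adjacent ones.

### 3.2 Proofs of Theorems

Theorem 1 rests on three lemmas. The first shows that, on a bounded set, (B1) can always be arranged by relabeling the level sets of $P$. Such rescalings of a Lyapunov function are familiar in stability theory; see, for example, Praly and Wang (1996).

**Lemma 1** *$\Phi$ has a potential $Q=f\circ P$ such that $\partial Q(x)\cdot x\ge Q(x)$ and $|\partial Q(x)\cdot g|\le1$ for all $x,g\in B$.*

**Proof.** For $0<c\le\max_BP$, let
$$\psi(c):=\min\{\partial P(x)\cdot x:\ x\in B,\ P(x)\ge c\},$$
and continue $\psi$ as a constant for larger $c$. It is nondecreasing, and it is positive by compactness. The function $E(c):=\exp\int_1^c ds/\psi(s)$ is positive, increasing and locally absolutely continuous on $(0,\infty)$, with $E=\psi E'$ almost everywhere. It extends continuously to $0$. Put $f(c):=\int_0^cE$. Then $f$ is $C^1$ on $[0,\infty)$, and
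$$f(c)=\int_0^c\psi(s)E'(s)\,ds\le\psi(c)E(c).$$
So $Q=f\circ P$ is a potential of $\Phi$, and for $x\in B\setminus\mathbb R^A_-$,
$$\partial Q(x)\cdot x\ge E(P(x))\,\psi(P(x))\ge Q(x).$$
Both $\partial Q(x)\cdot x$ and $Q(x)$ vanish on $\mathbb R_-^A$. Multiplying $f$ by a small positive constant gives the second inequality. ■

**Lemma 2** *Let $Q$ be a potential with $\partial Q(x)\cdot x\ge Q(x)$ on $B$. For each $\varepsilon>0$ there are $c,c'>0$ such that every sequence $g_1,\dots,g_n\in B$, with running averages $\bar g_t$ and $\bar g_0=0$, satisfies*
$$n\|(\bar g_n)_+\|\le\varepsilon n+c\sum_{t=1}^n\partial Q(\bar g_{t-1})\cdot g_t+c'.$$

**Proof.** Let $\omega(\delta)$ be the maximum of $\|\partial Q(x)-\partial Q(x')\|_1$ over $x,x'\in B$ with $\|x-x'\|\le\delta$. We have
$$tQ(\bar g_t)-(t-1)Q(\bar g_{t-1})=Q(\bar g_{t-1})+t\,[Q(\bar g_t)-Q(\bar g_{t-1})],$$
and $\bar g_t-\bar g_{t-1}=(g_t-\bar g_{t-1})/t$. Apply the mean value theorem and sum over $t$:
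$$\Big|\,nQ(\bar g_n)-\sum_{t=1}^n\big\{Q(\bar g_{t-1})+\partial Q(\bar g_{t-1})\cdot(g_t-\bar g_{t-1})\big\}\Big|\le\sum_{t=1}^n2R\,\omega(2R/t)=:\mathrm{err}(n).\tag{5}$$
Here $\mathrm{err}(n)=o(n)$, and only $Q\in C^1$ has been used. The hypothesis on $Q$ now gives
$$nQ(\bar g_n)\le\sum_{t=1}^n\partial Q(\bar g_{t-1})\cdot g_t+\mathrm{err}(n).$$
By compactness there is $c>0$ with $\|x_+\|\le\varepsilon/2+cQ(x)$ on $B$. It remains to choose $c'$ with $c\,\mathrm{err}(n)\le\varepsilon n/2+c'$ for all $n$. ■

**Lemma 3** *Under $\sigma^*$ or $\sigma^\circ$, against any $\rho$, with probability at least $1-\alpha$,*
$$\sum_{t\le T}r_t^\beta\le2^{-j}n_T^\beta+2^j\log\frac{2^j}{\alpha p_\beta}\quad\text{for all }\beta,\ j,\ T.$$

**Proof.** Let $W_T:=\sum_{\beta,j}p_\beta2^{-j}W_T^{\beta j}$. By (3), $W_t-W_{t-1}=F_t^{a_t}\cdot g_t$. By (2), $W$ is a nonnegative martingale with $W_0=1$. The maximal inequality gives $\sup_TW_T\le1/\alpha$ with probability at least $1-\alpha$. On that event $W_T^{\beta j}\le2^j/(\alpha p_\beta)$. Take logarithms, and use $\log(1+s)\ge s-s^2$ for $|s|\le1/2$ together with $\sum_{t\le T}(r_t^\beta)^2\le n_T^\beta$. ■

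**Proof of Theorem 1.** (a) For each of the $K_T^\beta$ categories met by $\beta$, apply Lemma 2 with $\varepsilon/2$ to its $\beta$-active periods. Adding the inequalities gives
$$\mathrm{Reg}_T^\beta\le\frac\varepsilon2n_T^\beta+c\sum_{t\le T}r_t^\beta+c'K_T^\beta.\tag{6}$$
Choose $j$ with $c2^{-j}\le\varepsilon/2$ and apply Lemma 3. The constant $c2^j\log2^j$ is absorbed into $C_\varepsilon K_T^\beta$, because $K_T^\beta\ge1$ unless $\mathrm{Reg}^\beta_T=0$. Letting $\varepsilon$ and $\alpha$ tend to $0$ gives (4) under (A2).

(b) Fix an infinite history, a class $\beta$, and $T_0$ as in (A1). Let $\mathcal C_T$ be the set of categories that are effective in some $\beta$-active period of $[T_0,T]$. Then $|\mathcal C_T|\le K_T^\beta$. By (A1), a period $t\in[T_0,T]$ is $\beta$-active if and only if $\gamma_t\in\mathcal C_T$.

Apply Lemma 2 to each $\gamma\in\mathcal C_T$, using all its periods up to $T$, and add. The periods used differ from the $\beta$-active ones only before $T_0$. Adding or removing one period changes the regret by at most $R$, the count by $1$, and the sum of the terms $\partial Q(\bar g_{t-1}^{\gamma_t})\cdot g_t$ by at most $1$. So (6) holds under $\sigma^\circ$ with the additional term $(R+\varepsilon+c)T_0$. This term does not depend on $T$, and we conclude as in (a). ■

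The main work for Theorem 2 is the following construction.

**Lemma 4** *If a field $F$ does not satisfy (i), there are a finite game, a finite rule and an opposing strategy such that, under every $F$-strategy, with positive probability,*
$$\limsup_{T\to\infty}\sum_\gamma\frac{n_T^\gamma}T\max_b\bar g_T^\gamma[b]>0.$$

**Proof.** The construction is given in the Appendix. ■

**Proof of Theorem 2.** Assume (i). Integrating along rays shows that $P$ vanishes on $\mathbb R_-^A$ and is positive elsewhere, so Lemma 2 applies to $P$. By (2), $\sum_{t\le T}F(\bar g_{t-1}^{\gamma_t})\cdot g_t$ is a martingale with bounded increments. It is therefore $o(T)$ almost surely. Adding the inequalities of Lemma 2 over categories gives (ii). The remaining assertions are Lemma 4. ■

The Corollary and Theorem 3 are also proved in the Appendix.

## 4 Concluding Remark

Assumption (A2), the only one left in Theorem 1(a), cannot simply be omitted. If each period of matching pennies has its own category, every strategy violates (4) against a fair coin.

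Theorem 2 and the Corollary concern all games at once, and the payoffs in the counterexamples depend on the field. We do not characterize the fields that work in one given game. Lemma 1 and the proof of Theorem 2 show that every $\Phi$ has at least one, namely $\partial Q$.

## Appendix

**Proof of Lemma 4.** Call $F(\bar g_{t-1}^{\gamma_t})\cdot g_t$ the *work* done on the effective category. By (2), total work is a martingale. We lead some categories, the *engines*, around cycles of negative work. The opposite amount is done on another category, the *store*, and keeps its average regret positive. The use of cycles is in the spirit of Willems's (1972) theory of dissipative systems.

We identify an action $y$ of the opponent with its payoff vector $u(\cdot,y)$. The set $Y$ consists of the finitely many vectors named below. A period is *given to* a category if that category is effective whatever the player does.

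**Step 1: A cycle of negative work.** There are $x\in\mathbb R^A$, $r\in[1,2]$, $\kappa>0$, and polygonal paths $\Gamma_1$ from $0$ to $x$ and $\Gamma_2$ from $x/r$ to $0$, with edges parallel to the axes, such that
$$\int_{\Gamma_1}F+r\int_{\Gamma_2}F=-2\kappa.\tag{7}$$
Indeed, suppose that the line integral of $F$ around some closed polygon of this kind is nonzero. Orient the polygon suitably, join it to the origin and back, and take $x=0$, $r=1$ and $\Gamma_2$ trivial. Otherwise, integration along such paths defines $P$ with $P(0)=0$ and $\partial P=F$. Then (B1) fails at some $x$. The left side of (7) equals $P(x)-rP(x/r)$, which vanishes at $r=1$ and has derivative $\partial P(x)\cdot x-P(x)<0$ there. So $r$ slightly above $1$ will do.

Let $e_1,\dots,e_j$ be the edge vectors of $\Gamma_1$, and $e_{j+1},\dots,e_\ell$ those of the dilated path $r\Gamma_2$. Consider a category with count $Mk$ and cumulative regret $0$, where $M$ and $k$ are positive integers. The *$(M,k)$-cycle* feeds it the following regret vectors:

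- each of $Me_1,\dots,Me_j$ in turn, $k$ times;
- the zero vector, $\lfloor(r-1)Mk\rfloor$ times;
- each of $Me_{j+1},\dots,Me_\ell$ in turn, $k$ times.

The category ends with cumulative regret $0$ and count at most $(2M+\ell)k$. Its average stays in the ball of radius $\sum_\nu\|e_\nu\|$ about $0$. Let $\bar F$ be the maximum of $\|F\|_1$ on that ball.

The cumulative regret divided by $Mk$ moves along $\Gamma_1$ and then along $r\Gamma_2$, in steps $e_\nu/k$. The count divided by $Mk$ is within $(\ell+1)/M$ of $1$ on the first path, and within $(\ell+1)/M$ of $r$ on the second. By uniform continuity, the total work divided by $Mk$ differs from a Riemann sum for (7) by an amount that tends to $0$ as $M\to\infty$, uniformly in $k$. Hence there is $M_0$ such that
$$\text{the work of the }(M,k)\text{-cycle is at most }-\kappa Mk\quad\text{for all }M,k\ge M_0.\tag{8}$$

**Step 2: Constants.** The open sets $\{x:F(x)[a]>0\}$, $a\in A$, have as their union the connected set $\mathbb R^A\setminus\mathbb R^A_-$. Each is nonempty, since it contains $\mathbf 1_a$. So two of them meet: there are $z\notin\mathbb R^A_-$, actions $a'\ne a''$ and $q>0$ with $F(z)[a']>q$ and $F(z)[a'']>q$. Each $e_\nu$ is parallel to an axis, so we can choose $a(\nu)\in\{a',a''\}$ with $e_\nu[a(\nu)]=0$. Put
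$$d:=F(z)\cdot z>0,\qquad\theta:=\frac q{q+\bar F},\qquad N:=\lceil2\ell/\theta\rceil.$$
Fix $M\ge M_0$ with $\kappa M\ge(3N+2)d$, and let $L:=2M+2N+1$.

Call the payoff vectors $0$, $z$, $Me_\nu$ and $2z-Me_\nu$ *regular*. Choose a closed ball $U$ about $z$, disjoint from $\mathbb R^A_-$, such that for all $x\in U$ and all regret vectors $g$ arising from regular payoff vectors,
$$F(x)[a']\ge q,\qquad F(x)[a'']\ge q,\qquad|(F(x)-F(z))\cdot g|\le d/2.\tag{9}$$
Three more constants are chosen below, in this order: a small $\varepsilon\in(0,1)$, an integer $J$, and a large integer $m_0\ge\max\{3,M_0/\varepsilon\}$. The constants $C_1$ and $C_2$ below do not depend on them.

**Step 3: The rule and the opponent.** The categories are the store and $J$ engines. Write $m$ and $G$ for the store's current count and cumulative regret, and put
$$D:=F(z)\cdot(G-mz).$$
The first $m_0$ periods are given to the store. Step 6 shows that they end with $G=m_0z$ with positive probability. In that case play continues in stages $i=0,1,\dots$.

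Let $m_i$ be the store's count at the start of stage $i$, and let $k=k_i:=\lfloor\varepsilon m_i\rfloor$. If $D\ge0$ at that time, the stage consists of part (c) only. Otherwise it uses engine number $i\bmod J$ and has three parts.

(a) Periods with payoff vector $0$ are given to the engine until its count is $Mk$.

(b) The engine is fed the $(M,k)$-cycle. A zero entry is produced as in (a). An entry $Me_\nu$ is produced by *trials*. In a trial the opponent plays $Me_\nu$. If the player chooses $a(\nu)$, the trial succeeds: the engine is effective and receives the regret vector $Me_\nu$. If he chooses another action, the store is effective. In that case the next period is given to the store, with payoff vector $2z-Me_\nu$, and then the trial is repeated.

(c) The store is given $k$ periods with payoff vector $z$.

After histories that do not fit this description, all periods are given to the store and the opponent plays $0$.

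Part (c) ensures that $m_{i+1}\ge m_i+k_i\ge(1+\varepsilon/2)m_i$. Choose $J$ with $(1+\varepsilon/2)^J\ge2(2M+\ell)/M$. Then $Mk_{i+J}\ge(2M+\ell)k_i$, so part (a) is always feasible.

A regret vector differs from its payoff vector by a multiple of $\mathbf 1$. So a period of part (c) changes $G-mz$ by a multiple of $\mathbf 1$, and so does a failed trial together with the following period. At all times, therefore, $G-mz$ is a multiple of $\mathbf 1$ plus either $0$ or some $Me_\nu-z$. Since $F(z)\cdot\mathbf 1>0$, there is $C_1$ with
$$\|G-mz\|\le C_1(|D|+1).\tag{10}$$

**Step 4: The store stays near $z$.** Say that an *accident* occurs in a stage if either

- $Nk$ trials have been made and fewer than $\ell k$ have succeeded, or
- the total work since the start of the stage exceeds $dk/2$ in absolute value.

Up to its end or its first accident, a stage has at most $Lk$ periods. During these periods $D$ stays within $C_2k$ of its initial value, for some constant $C_2$. Choose $\varepsilon$ so small, and $m_0$ so large, that $C_1(2C_2\varepsilon+1/m_0)$ is less than the radius of $U$.

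We claim that, until the first accident, each stage starts with $|D|\le C_2k_i$ and the store's average stays in $U$. Stage $0$ starts with $D=0$. If stage $i$ starts with $|D|\le C_2k$, then $|D|\le2C_2\varepsilon m$ during it, so $G/m\in U$ by (10).

A period in which the store is effective changes $D$ by $F(z)\cdot g_t-d$. By (9), this equals the work of that period minus a number $d_t\in[d/2,3d/2]$. So the change over a stage without accident is
$$\Delta D=(\text{total work})-(\text{work on the engine})-\sum_{\text{store periods}}d_t.$$
If the stage starts with $D\ge0$, then $\Delta D\le dk/2-dk/2=0$. If it starts with $D<0$, the store has at most $(2N+1)k$ periods, and (8) gives
$$\Delta D\ge-\frac{dk}2+\kappa Mk-\frac{3d}2(2N+1)k\ge0.$$
As $|\Delta D|\le C_2k$, in both cases the stage ends with $|D|\le C_2k_i\le C_2k_{i+1}$. This proves the claim.

Suppose that no accident has occurred by a time $T$ in stage $i$. Since $m_i\ge m_0+k_0+\dots+k_{i-1}$,
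$$T\le m_0+L(k_0+\dots+k_i)\le2Lm.\tag{11}$$
At the end of a stage every engine has cumulative regret $0$. The sum in Lemma 4 is then at least $\min_{x\in U}\|x_+\|/(2L)>0$.

**Step 5: Accidents are unlikely.** Consider a trial before the first accident. Equation (1) at the coordinate $a=a(\nu)$, together with (9), gives $(1-\lambda[a])q\le\lambda[a]\bar F$. So the trial succeeds with conditional probability at least $\theta$, and $\theta Nk\ge2\ell k$. By (2), the works are martingale differences. Until the first accident they are bounded by a constant independent of $i$ and $m_0$.

Apply the maximal Azuma–Hoeffding inequality to the at most $Nk$ trials and the at most $Lk$ works of the stage, stopped at the first accident. Given any accident-free history at the start of stage $i$, an accident occurs in that stage with probability at most $3e^{-\delta k_i}$, where $\delta>0$ does not depend on $i$ or $m_0$. Also
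$$k_i\ge\frac{\varepsilon m_0}2\Big(1+\frac\varepsilon2\Big)^i.$$
So for large $m_0$ these probabilities add up to less than $1/2$.

**Step 6: The first $m_0$ periods.** Choose actions $b\ne b'$ with $z[b]>0$, and put $v:=m_0z[b]\mathbf 1_b$. Then $F(v/(m_0-1))[b]>0$. By continuity, the same holds with $v':=v+\eta\mathbf 1_{b'}$ in place of $v$, for some $\eta>0$. In the first $m_0$ periods the opponent mixes uniformly over
$$0,\quad v,\quad\eta\mathbf 1_{b'},\quad m_0z-v,\quad m_0z-v'.$$
In these periods, (1) forces $\lambda=F(x)/\|F(x)\|_1$ whenever the store's average $x$ lies outside $\mathbb R_-^A$.

Take a history of positive probability in which the opponent plays $0$ for $m_0-3$ periods. If $b'$ now has positive probability, let it be played against $v$, and let the opponent then play $0$. This gives $G=v$. Otherwise, let another action be played against $\eta\mathbf 1_{b'}$. Then $G=\eta\mathbf 1_{b'}$, so $b'$ has positive probability in the next period, and playing it against $v$ gives $G=v'$.

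In both cases $b$ has positive probability in period $m_0$. The vector $m_0z-G$ has zero $b$-coordinate, so playing $b$ against it yields cumulative regret $m_0z$. Each of these finitely many moves has positive probability. With Steps 4 and 5, this proves the lemma. ■

**Proof of the Corollary.** For $\Omega=\{H\times A\}$, Noguchi's weight $w(h_T)[a]$ is $(X_T)_+\|\partial P(\bar g_T^{\gamma(h_T,a)})\|_1$ times a positive number that does not depend on $a$. Here
$$X_T:=\sum_{t\le T}\big\{P(\bar g_{t-1}^{\gamma_t})+\partial P(\bar g_{t-1}^{\gamma_t})\cdot(g_t-\bar g_{t-1}^{\gamma_t})\big\}.$$
So his strategy acts as a $\partial P$-strategy when $X_T>0$, and it is unrestricted otherwise. It suffices to keep $X_T$ positive in the construction of Lemma 4 for $F=\partial P$.

In that construction, after a successful start and until the first accident, (5) and (11) give
$$X_T\ge\frac T{2L}\min_UP-(J+1)\,\mathrm{err}(T).$$
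There are finitely many histories of length at most $m_0$. Hence there is $C_0$ with $X_T\ge-C_0$ on all histories of either kind.

We now put a short prefix before the construction. It uses two new categories $\gamma'$ and $\gamma''$, and in it the opponent mixes uniformly over the vectors $\mathbf 1_a$ and $\Lambda\mathbf 1_a$, $a\in A$. Period 1 is given to $\gamma'$. Let $b$ be the first action, in a fixed order, that differs from $a_1$. In the rest of the prefix, $\gamma''$ is effective if the player chooses $b$, and $\gamma'$ otherwise. The prefix ends after period 2 if $a_2\ne b$, and after period 3 otherwise.

Whatever the player does, the following has positive probability:

- the opponent plays $\mathbf 1_b$ in period 1;
- if $a_2=b$, he plays $\mathbf 1_{a_1}$ in period 2;
- in the last period he plays $\Lambda\mathbf 1_b$ if $\gamma'$ is effective, and $\Lambda\mathbf 1_{a_1}$ if $\gamma''$ is.

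The prefix then contributes $P(\mathbf 1_a)+(\Lambda-1)\partial P(\mathbf 1_a)[a]$ to $X$, for some $a$. For large $\Lambda$ this exceeds $C_0$. Run the construction afterwards, ignoring the prefix. Then $X_T>0$ on all histories used in Steps 4–6. The new categories contribute $o(1)$ to (4), so (4) fails with positive probability.

For the last assertion, take $A=\{1,2\}$ and
$$P(x)=\Psi(x[1])+\Psi(x[2]),\qquad\Psi(s):=1-e^{-s_+^2},$$
with $\Phi$ proportional to $\partial P$ outside $\mathbb R^2_-$. For $0<c<1$, the level set $\{P=c\}$ meets each line parallel to $\mathbf 1$ exactly once, and $\partial P\cdot\mathbf 1>0$ on it. It is therefore a connected $C^1$ curve, along which any potential $\tilde P$ of $\Phi$ is constant. For $s>0$ this gives $\tilde P(s,0)=\tilde P(s',s')$, where $2\Psi(s')=\Psi(s)<1$. Since $0<s'<1$, the function $\tilde P(s,0)$ is bounded. But (B1) would give $\tilde P(s,0)\ge s\tilde P(1,0)\to\infty$. ■

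**Proof of Theorem 3.** Steps 1–3 assume (M), and Step 4 assumes that it fails.

**Step 1: Estimable comparisons.** Let $A^*$ be the set of actions that are the unique best reply to some $\pi$. The payoff rows are distinct, so the mixed actions with a unique best reply are dense. Hence every $\pi$ has a best reply in $A^*$. Put $d_{ab}:=u(b,\cdot)-u(a,\cdot)\in\mathbb R^Y$. For $a\in A^*$, choose a minimal set $N(a)\subset A^*\setminus\{a\}$ such that, for $\pi\in\Delta(Y)$,
$$d_{ab}\cdot\pi\le0\ \text{ for all }b\in N(a)\quad\Longrightarrow\quad a\text{ is a best reply to }\pi.\tag{12}$$
We claim that for each $b\in N(a)$ there is a function $f_{ab}$ with
$$\sum_s\zeta(s\mid a,y)f_{ab}(s)=d_{ab}[y]\quad\text{for all }y.$$

By minimality, some $\pi^1$ has $d_{ab}\cdot\pi^1>0$ and satisfies the other inequalities in (12). Take $\pi^0$ with full support to which $a$ is the unique best reply. Let $\pi^*$ be the point between $\pi^0$ and $\pi^1$ with $d_{ab}\cdot\pi^*=0$. It has full support, and $a$ is a best reply to it by (12). So $a$ is the unique best reply on the segment $[\pi^0,\pi^*)$.

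If the claim fails, some $v\in\mathbb R^Y$ is orthogonal to every $\zeta(s\mid a,\cdot)$ and has $d_{ab}\cdot v>0$. Summing over $s$ shows that $\sum_yv[y]=0$. Scale $v$ down so that $\pi^*+v$ has full support. For $\pi\in[\pi^0,\pi^*)$ close to $\pi^*$, the pair $\pi$ and $\pi':=\pi+v$ contradicts (M).

**Step 2: The strategy.** Split each category according to the current action. This preserves (A2) and can only increase the sum in (4). The player uses only actions in $A^*$. Put $\hat g_t[b]:=f_{a_tb}(s_t)$ for $b\in N(a_t)$, and $\hat g_t[b]:=0$ otherwise. Enlarge $B$ to contain these vectors.

The player computes (3) for $\sigma^*$ with $\hat g$ in place of $g$. For $a\in A^*$ he sets the coordinates of $F_t^a$ outside $N(a)$ to zero, and he balances the resulting vectors $\tilde F_t^a$ on $A^*$. We have $F_t^{a_t}\cdot\hat g_t=\tilde F_t^{a_t}\cdot\hat g_t$, and its mean given $(h_{t-1},a_t,y_t)$ is $\tilde F_t^{a_t}\cdot g_t$. By (2), $W$ is still a martingale. So the bound of Theorem 1(a) holds for the regret computed from $\hat g$.

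**Step 3: True regrets.** Let $\tilde g_t$ be $g_t$ with the coordinates outside $N(a_t)$ set to zero. Fix $\beta$ and $b$. The variables $\hat g_t[b]-\tilde g_t[b]$ are bounded in absolute value by some $C$, and have mean zero given $(h_{t-1},a_t,y_t)$. Let $Z_T^\gamma$ be their sum over the $\beta$-active periods of $\gamma$ up to $T$. By Hoeffding's lemma, for each $\eta>0$,
$$\exp(-\eta^2C^2n_T^\beta/2)\prod_\gamma\cosh(\eta Z_T^\gamma)$$
is a nonnegative supermartingale, and so it is almost surely bounded. Since $\cosh s\ge e^{|s|}/2$,
$$\sum_\gamma|Z_T^\gamma|\le\frac{\eta C^2}2n_T^\beta+\frac{K_T^\beta\log2+O(1)}\eta.$$
Let $\eta\to0$ along a sequence, and use (A2) and Step 2. The regret computed from $\tilde g$ is then $o(n_T^\beta)$ almost surely on $\{n_T^\beta\to\infty\}$.

By (12) and compactness, for each $\varepsilon>0$ there is $c$ such that, for all $\pi$ and all $a\in A^*$,
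$$\max_{b\in A}d_{ab}\cdot\pi\le\varepsilon+c\max\big(\{0\}\cup\{d_{ab}\cdot\pi:b\in N(a)\}\big).$$
The player's action is constant within a category. Apply this inequality to the empirical distribution of the opponent's actions in the $\beta$-active periods of each category, and average with weights $n_T^{\beta\gamma}/n_T^\beta$. This gives (4).

**Step 4: Necessity.** Let $a$, $\pi$ and $\pi'$ violate (M), and suppose that $\sigma$ satisfies Definition 1 for the stated rule and classes. Let the opponent play $\pi$ independently in every period. If an action $b\ne a$ is played infinitely often, the average regret vector of the class $H\times\{b\}$ has $a$-coordinate tending to $u(a,\pi)-u(b,\pi)>0$ almost surely. So almost surely only $a$ is played from some time on. Choose $T_1$ such that the event $\mathcal E$ that only $a$ is played after $T_1$ has positive probability.

Now let the opponent switch from $\pi$ to $\pi'$ after $T_1$. As long as the player chooses $a$, his signals have the same distribution as before. So $\mathcal E$ has the same probability. Almost surely on $\mathcal E$, the sum in (4) for the class $H\times\{a\}$ tends to $\max_bu(b,\pi')-u(a,\pi')>0$, a contradiction. ■
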